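# Determinantal Point Processes in the Flat Limit: A Short Proof by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barthelmé, Tremblay, Usevich and Amblard determined the limits of fixed-size and varying-size L-ensembles on a finite subset of $\mathbb R^d$ as a stationary kernel becomes flat. We derive their theorems from one identity. Completing the square in the Taylor expansion of the kernel splits the rescaled kernel matrix into a diverging low-rank term and a convergent term. The block determinant formula then gives the limiting weights of all subsets, of all sizes, at once.

The proof applies to any finite set of distinct points, and to any positive semi-definite kernel $f(\|x-y\|)$ with $f$ analytic at $0$ and invertible Wronskian matrices. The last condition is implicit in the original statements. It always holds for kernels of finite smoothness, and the varying-size theorem fails for every kernel that violates it.

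## Introduction

A determinantal point process (DPP) is a random set whose points tend to avoid each other. Macchi [13] introduced these processes to describe fermions, and they are now a standard way of drawing diverse subsets from data [11]. In the most common construction, the L-ensemble, a subset of $\Omega=\{x_1,\dots,x_n\}\subset\mathbb R^d$ is drawn with probability proportional to the corresponding principal minor of

$$L_\varepsilon=\big[f(\varepsilon\|x_i-x_j\|)\big]_{i,j}.$$

For example, $f(t)=e^{-t^2}$ gives the Gaussian kernel. The regime $\varepsilon\to0$ is the *flat limit* of Driscoll and Fornberg [8]. Every minor of size at least two vanishes in this limit. Nevertheless, Barthelmé, Tremblay, Usevich and Amblard showed that the process converges, and identified the limit, both when its size is fixed and when $L_\varepsilon$ is rescaled by $\alpha\varepsilon^{-p}$. These are the main results of [1] (Theorems 5.3, 5.4 and 6.4), later published as Theorems 5.1 and 5.2 of [2].

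Their proof starts from the determinant expansions of Barthelmé and Usevich [4], in which the power of $\varepsilon$ depends on the size of the subset. For varying size, they minimise that power over the possible sizes and compute the limiting law of the size from elementary symmetric polynomials. They then identify the process through a generalised Cauchy–Binet formula and a mixture representation.

Usevich and Barthelmé [5] have since simplified [4] and extended it to non-unisolvent points. They rotate the kernel matrix into a diagonally scaled form, and study its regularised inverses through successive Schur complements. A regularised inverse is the marginal kernel of an L-ensemble, so their results can be combined with the correspondence between marginal kernels and extended L-ensembles [3]. This is the shortest earlier route to the theorems that we know of.

### Contributions

We give a direct proof. Its idea can be seen for the Gaussian kernel on the line, rescaled by $\varepsilon^{-3}$:

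$$\varepsilon^{-3}e^{-\varepsilon^2(x-y)^2}=\varepsilon^{-3}(1-\varepsilon^2x^2)(1-\varepsilon^2y^2)+2\varepsilon^{-1}xy+O(\varepsilon).$$

The diverging term $-\varepsilon^{-1}(x^2+y^2)$ has been absorbed into a small perturbation of the constant function. Two features with diverging weights remain, and they tend to $1$ and $x$. The limit is the projection DPP on their span.

In general, one completion of the square gives

$$\alpha\varepsilon^{-p}L_\varepsilon=UGU^\top+\alpha B+O(\varepsilon),\qquad U=V+O(\varepsilon),\qquad G^{-1}=O(\varepsilon),$$

for all $p$ up to a threshold set by the smoothness of the kernel. Here $V$ is a Vandermonde matrix. After division by the single number $\det G$, every principal minor converges. The fixed-size and varying-size theorems are two normalisations of this fact. Their proofs need no rotations, eigenvalues, marginal kernels or mixtures, and no separate study of the size.

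Several ingredients are borrowed. The Vandermonde–Wronskian form of the Taylor expansion is the starting point of [4, 5]. The cancellation of powers of $\varepsilon$ that makes $U$ converge is the one behind the RBF-QR algorithm [9]. Lemma 2.1 is a variant, with moving low-rank factor, of the perturbative limits in [1, Section 3]. Treating non-unisolvent points degree by degree is also an established idea [15, 7, 5]. Our contribution is the observation that a single splitting reduces the whole flat limit to Lemma 2.1.

As in [1], the ground set is finite, the kernel is stationary and $f$ is analytic at $0$. We make two provisos explicit. The Wronskian matrices must be invertible, and polynomials must be counted by their rank on $\Omega$. Remark 4.2 shows that neither can be dropped.

### Structure of the paper

Section 1 fixes notation and states two known positivity results. Section 2 contains the argument. Sections 3 and 4 deduce the fixed-size and varying-size theorems. Appendix A proves the positivity results, and Appendix B treats the excluded kernels.

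## 1. Definitions and background

Throughout, $\Omega$ consists of $n$ distinct points of $\mathbb R^d$. For $X\subseteq\Omega$, we write $M_X$ for a principal submatrix and $V(X)$ for the rows of $V$ indexed by $X$. An empty matrix has determinant $1$. All estimates are for $\varepsilon\downarrow0$, with the other data fixed.

### 1.1. Kernels, smoothness orders

A *stationary kernel* is a positive semi-definite function $\kappa(x,y)=f(\|x-y\|)$ on $\mathbb R^d\times\mathbb R^d$, with $f(t)=\sum_jf_jt^j$ near $0$. Its *smoothness order* is

$$r=\min\{j\ge1: f_{2j-1}\ne0\},$$

with $r=\infty$ if all odd coefficients vanish. We set $D^{(s)}=[\|x_i-x_j\|^s]_{i,j}$.

### 1.2. Polynomials and Wronskians

Monomials $x^a$ are indexed by $a\in\mathbb N^d$ and listed by increasing degree $|a|$. The columns of $V_k$ are the monomials of degree $k$ evaluated on $\Omega$. We put $V_{\le k}=(V_0\ \cdots\ V_k)$, $V_{<k}=V_{\le k-1}$, and

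$$N_k=\operatorname{rank}V_{\le k},\qquad N_{-1}=0.$$

The matrix $V_{\le k}$ has $\mathscr P_{k,d}=\binom{k+d}{d}$ columns. On the line, and for generic points in any dimension, $N_k=\min(n,\mathscr P_{k,d})$. Lagrange interpolation shows that $N_{n-1}=n$ for every $\Omega$.

Let $W_{ab}$ be the coefficient of $x^ay^b$ in $\sum_jf_{2j}\|x-y\|^{2j}$, and let $W_{\le k}=[W_{ab}]_{|a|,|b|\le k}$. For $k<r$ this is the Wronskian matrix $[\kappa^{(a,b)}(0,0)/(a!\,b!)]$ of [1], because the odd powers of $\|x-y\|$ contribute nothing to derivatives of order at most $2r-2$ at the origin. We partition it by degree and, when $W_{<k}$ is invertible, form the Schur complement:

$$W_{\le k}=\begin{pmatrix}W_{<k}&W_{k,<}^\top\\ W_{k,<}&W_{k,k}\end{pmatrix},\qquad \overline W_k=W_{k,k}-W_{k,<}W_{<k}^{-1}W_{k,<}^\top .$$

**Definition 1.1.** A stationary kernel is *non-degenerate* if $W_{\le k}$ is invertible for every integer $0\le k<r$.

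By Bochner's theorem [16, Chapter 6], $f(\|z\|)=\int e^{i\omega\cdot z}\,d\mu(\omega)$ for a finite, non-negative, rotation-invariant measure $\mu$, the spectral measure. The next two lemmas are proved in Appendix A.

**Lemma 1.2.** *The matrices $W_{\le k}$, $k<r$, are positive semi-definite. The kernel is degenerate if and only if $\mu$ is carried by finitely many spheres centred at $0$, radius zero being allowed. In that case $r=\infty$.*

Thus the Gaussian kernel and all kernels with $r<\infty$ are non-degenerate, and their Wronskian matrices are positive definite.

**Lemma 1.3** (Micchelli [14]). *Let $r\ge 1$ be an integer. If $u\neq0$ and $V_{<r}^\top u=0$, then $(-1)^ru^\top D^{(2r-1)}u>0$. Consequently, a stationary kernel of smoothness order $r$ has $(-1)^rf_{2r-1}>0$.*

### 1.3. Determinantal processes

For a positive semi-definite matrix $M$, the L-ensemble $DPP(M)$ gives $X\subseteq\Omega$ a probability proportional to $\det M_X$. For $B\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n\times q}$, set

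$$S_X(B;V)=\det\begin{pmatrix}B_X&-V(X)\\ V(X)^\top&0\end{pmatrix}=(-1)^q\det\begin{pmatrix}B_X&V(X)\\ V(X)^\top&0\end{pmatrix}.$$

Suppose that $V$ has full column rank, and that $B$ is symmetric and positive semi-definite on $\ker V^\top$. The *extended L-ensemble* $DPP(B;V)$ of [1, 3] gives $X$ a probability proportional to $S_X(B;V)$. For $q\ge1$ it is called a partial projection DPP. Restricting the weights to $|X|=m$ defines the fixed-size laws $|DPP|_m(M)$ and $|DPP|_m(B;V)$.

The block structure shows that

$$S_X(B;V)=\begin{cases}0&\text{if }|X|<q,\\ \det V(X)^2&\text{if }|X|=q,\\ 0&\text{if }|X|>q\text{ and }B=0.\end{cases}\tag{1}$$

Rescaling rows and columns gives

$$S_X(tB;V)=t^{|X|-q}S_X(B;V)\qquad(t>0).\tag{2}$$

### 1.4. Convergence from asymptotic weights

We write $\mathcal X_\varepsilon\to\mathcal X_\star$ when $\mathbf P(\mathcal X_\varepsilon=X)=\mathbf P(\mathcal X_\star=X)+O(\varepsilon)$ for every $X$. This is convergence in total variation at rate $O(\varepsilon)$.

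Suppose that non-negative weights on a finite family of sets have the form $c_\varepsilon(w(X)+O(\varepsilon))$, with $c_\varepsilon>0$ independent of $X$. Then $w\ge0$. If $w$ is not identically zero, division by the total weight shows that the normalised laws converge, in this sense, to the law proportional to $w$.

## 2. Partial projection DPPs as limits

### 2.1. A diverging low-rank term

**Lemma 2.1.** *Let $M=UGU^\top+B+O(\varepsilon)$, where $U=V+O(\varepsilon)$, the matrix $G$ is invertible with $G^{-1}=O(\varepsilon)$, and $B,V$ do not depend on $\varepsilon$. Then, for every $X\subseteq\Omega$,*

$$\det M_X=\det G\,\big(S_X(B;V)+O(\varepsilon)\big).$$

*Proof.* Put $R=M-UGU^\top=B+O(\varepsilon)$. By the block determinant formula,

$$\det M_X=\det G\,\det\begin{pmatrix}R_X&-U(X)\\ U(X)^\top&G^{-1}\end{pmatrix}.$$

The last matrix differs by $O(\varepsilon)$ from the one defining $S_X(B;V)$. ∎

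### 2.2. Completing the square

For the rest of this section, fix $\alpha>0$ and an integer $0\le p\le2r-1$, and let $l=\lceil p/2\rceil$. Define

$$B_p=\begin{cases}V_l\overline W_lV_l^\top&\text{if $p$ is even},\\ f_pD^{(p)}&\text{if $p$ is odd}.\end{cases}$$

In particular $B_p=0$ for odd $p<2r-1$.

**Proposition 2.2.** *If $W_{<l}$ is positive definite, there are numbers $c_\varepsilon>0$ such that, for every $X\subseteq\Omega$,*

$$\det(\alpha\varepsilon^{-p}L_\varepsilon)_X=c_\varepsilon\big(S_X(\alpha B_p;V_{<l})+O(\varepsilon)\big).$$

*Proof.* Separate the monomials of degree less than $l$ from those of degrees $l,\dots,p$:

$$V_{\le p}=(V\ \ H),\qquad W_{\le p}=\begin{pmatrix}A&C^\top\\ C&E\end{pmatrix},\qquad \operatorname{diag}(\varepsilon^{|a|})_{|a|\le p}=\begin{pmatrix}\Delta&0\\0&\Gamma\end{pmatrix}.$$

Thus $V=V_{<l}$, $A=W_{<l}$, and

$$\Delta^{-1}=O(\varepsilon^{1-l}),\qquad \Gamma=O(\varepsilon^l).\tag{3}$$

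The odd coefficients of $f$ of order less than $p$ vanish. Taylor's formula therefore gives

$$L_\varepsilon=(V\Delta\ \ H\Gamma)\begin{pmatrix}A&C^\top\\ C&E\end{pmatrix}(V\Delta\ \ H\Gamma)^\top+\mathbf 1_{\{p\text{ odd}\}}\,\varepsilon^pf_pD^{(p)}+O(\varepsilon^{p+1}).\tag{4}$$

The product also contains terms with $|a|+|b|>p$, but these are $O(\varepsilon^{p+1})$. Completing the square, we rewrite the product as

$$U(\Delta A\Delta)U^\top+H\Gamma\,(E-CA^{-1}C^\top)\,\Gamma H^\top,\qquad U=V+H\Gamma CA^{-1}\Delta^{-1}.\tag{5}$$

Let $G=\alpha\varepsilon^{-p}\Delta A\Delta$. By (3), and since $p\ge2l-1$,

$$U=V+O(\varepsilon),\qquad G^{-1}=O(\varepsilon^{p+2-2l})=O(\varepsilon).$$

Next, $H\Gamma=\varepsilon^l\big((V_l\ \ 0)+O(\varepsilon)\big)$, and the degree-$l$ diagonal block of $E-CA^{-1}C^\top$ is $\overline W_l$. So the second term in (5) equals

$$\varepsilon^{2l}\big(V_l\overline W_lV_l^\top+O(\varepsilon)\big).$$

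This is $\varepsilon^pB_p+O(\varepsilon^{p+1})$ for even $p$, and $O(\varepsilon^{p+1})$ for odd $p$. In both cases

$$\alpha\varepsilon^{-p}L_\varepsilon=UGU^\top+\alpha B_p+O(\varepsilon).$$

Lemma 2.1 applies, with $c_\varepsilon=\det G>0$. ∎

### 2.3. Dependent monomials

If the columns of $V_{<l}$ are dependent, all the leading terms in Proposition 2.2 vanish. A substitution deals with this case. Readers interested only in independent columns may skip this subsection and ignore the hats below.

Go through the columns of $V_{<l}$ in order, and discard each one that is a combination of earlier ones. The remaining $N_{l-1}$ columns form a matrix $\widehat V_{<l}$ of full column rank. We have $V_{<l}=\widehat V_{<l}T$, where $T_{ab}=0$ if $|a|>|b|$, and the retained columns give an identity submatrix of $T$. Hence

$$T_\varepsilon=[\varepsilon^{|b|-|a|}T_{ab}]_{a,b}$$

is a polynomial in $\varepsilon$, and its value $T_0$ at zero has full row rank. Set

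$$\widehat W_l=W_{l,l}-W_{l,<}T_0^\top\big(T_0W_{<l}T_0^\top\big)^{-1}T_0W_{l,<}^\top ,$$

and define $\widehat B_p$ like $B_p$, with $\widehat W_l$ in place of $\overline W_l$. If $V_{<l}$ has full column rank, then $T_0=I$ and these are the original matrices $V_{<l}$, $\overline W_l$ and $B_p$.

The matrix $\widehat W_l$ is a Schur complement in $JW_{\le l}J^\top$, where $J=\operatorname{diag}(T_0,I)$. It is therefore positive definite whenever $W_{\le l}$ is.

**Proposition 2.3.** *If $W_{<l}$ is positive definite, there are numbers $c_\varepsilon>0$ such that, for every $X\subseteq\Omega$,*

$$\det(\alpha\varepsilon^{-p}L_\varepsilon)_X=c_\varepsilon\big(S_X(\alpha\widehat B_p;\widehat V_{<l})+O(\varepsilon)\big).\tag{6}$$

*Proof.* Let $\widehat\Delta$ be the restriction of $\Delta$ to the retained monomials. Then $V\Delta=\widehat V_{<l}\widehat\Delta T_\varepsilon$, so (3) and (4) still hold after the substitution

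$$(V,\ \Delta,\ A,\ C)\longmapsto(\widehat V_{<l},\ \widehat\Delta,\ T_\varepsilon AT_\varepsilon^\top,\ CT_\varepsilon^\top).$$

Since $T_0AT_0^\top$ is positive definite, the new $A$ is positive definite for small $\varepsilon$, and the new $A^{-1}$ and $C$ are within $O(\varepsilon)$ of their values at zero. The estimates following (5) are thus unchanged, except that the degree-$l$ block of the Schur complement is now $\widehat W_l+O(\varepsilon)$. ∎

### 2.4. The limiting weights do not all vanish

For a non-degenerate kernel, $\widehat B_p$ is positive semi-definite on $\ker\widehat V_{<l}^\top$, by Lemmas 1.2 and 1.3. It remains to check that (6) can be normalised.

**Lemma 2.4.** *Let the kernel be non-degenerate. Some $X$ of size $m$ has $S_X(\widehat B_p;\widehat V_{<l})\neq0$ in each of the following cases:*

- *(a) $m=N_{l-1}$;*
- *(b) $p$ is even and $N_{l-1}\le m\le N_l$;*
- *(c) $p=2r-1$ and $N_{l-1}\le m\le n$.*

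*Proof.* Choose $N_{l-1}$ points whose rows in $V_{<l}$ are independent, and complete them to a set $X$ of size $m$. In case (b), do so keeping the rows of $V_{\le l}(X)$ independent. The matrix $\widehat V_{<l}(X)$ then has full column rank.

Let $(u,v)$ be a null vector of the matrix defining $S_X$:

$$(\widehat B_p)_Xu=\widehat V_{<l}(X)v,\qquad \widehat V_{<l}(X)^\top u=0.$$

Then $V_{<l}(X)^\top u=0$ and $u^\top(\widehat B_p)_Xu=0$. In case (a), the first equality forces $u=0$. In case (b) we have $l<r$, so $\widehat W_l$ is positive definite. The second equality then gives $V_l(X)^\top u=0$, and again $u=0$. In case (c), $u=0$ by Lemma 1.3 applied to $X$. Finally, $\widehat V_{<l}(X)v=0$ gives $v=0$. ∎

## 3. The flat limit of fixed-size L-ensembles

A fixed-size L-ensemble is unchanged when its matrix is multiplied by a positive number. We may therefore choose $p$ to suit the size.

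**Theorem 3.1.** *Let $\kappa$ be a non-degenerate stationary kernel of smoothness order $r$, let $\Omega$ be any set of $n$ distinct points in $\mathbb R^d$, and let $1\le m\le n$. Then $\mathcal X_\varepsilon\sim|DPP|_m(L_\varepsilon)$ is well defined for small $\varepsilon$, and $\mathcal X_\varepsilon\to\mathcal X_\star$, where:*

1. *if $N_{k-1}<m\le N_k$ for some $0\le k<r$, then $\mathcal X_\star\sim|DPP|_m\big(V_k\widehat W_kV_k^\top;\widehat V_{<k}\big)$;*
2. *if $m=N_k$ for some $0\le k<r$, then $\mathcal X_\star\sim|DPP|_m\big(V_{\le k}V_{\le k}^\top\big)$;*
3. *if $r<\infty$ and $m\ge N_{r-1}$, then $\mathcal X_\star\sim|DPP|_m\big((-1)^rD^{(2r-1)};\widehat V_{<r}\big)$.*

*Proof.* Apply (6) with $\alpha=1$ and, respectively, $p=2k$, $p=2k+1$ and $p=2r-1$. By parts (b), (a) and (c) of Lemma 2.4, the limiting weights of the sets of size $m$ are not all zero. Normalising over these sets gives the limit $|DPP|_m(\widehat B_p;\widehat V_{<l})$. This proves case 1.

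In case 2, the weights are $\det\widehat V_{<k+1}(X)^2$ by (1). They differ from $\det(V_{\le k}V_{\le k}^\top)_X$ by the constant factor $\det(TT^\top)>0$. In case 3, $\widehat B_p$ is a positive multiple of $(-1)^rD^{(2r-1)}$, and by (2) the multiple does not affect the law. ∎

**Remark 3.2.** Cases 1 and 3 together cover every $m$. The limits in cases 2 and 3 are universal: they depend on no feature of the kernel other than $r$.

The limiting laws in [1] are defined only when the Vandermonde matrix in their projective part has full column rank and, in case 1, when $m\le N_k$. The hatted matrices are then the original ones. Cases 1, 2 and 3 become Theorems 5.4, 5.1 and 5.3 of [1].

## 4. The flat limit of varying-size L-ensembles

Here $p$ is prescribed, and we normalise over all subsets.

**Theorem 4.1.** *Let $\kappa$ be a non-degenerate stationary kernel of smoothness order $r$, and let $\Omega$ be any set of $n$ distinct points in $\mathbb R^d$. Let $\alpha>0$, let $p\ge0$ be an integer, and put $l=\lceil p/2\rceil$. If $\mathcal X_\varepsilon\sim DPP(\alpha\varepsilon^{-p}L_\varepsilon)$, then $\mathcal X_\varepsilon\to\mathcal X_\star$, where:*

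1. *if $p>2r-1$, then $\mathcal X_\star=\Omega$ almost surely;*
2. *if $p<2r-1$ is odd, then $\mathcal X_\star\sim|DPP|_{N_{l-1}}\big(V_{<l}V_{<l}^\top\big)$;*
3. *if $p<2r-1$ is even, then $\mathcal X_\star\sim DPP\big(\alpha V_l\widehat W_lV_l^\top;\widehat V_{<l}\big)$;*
4. *if $p=2r-1$, then $\mathcal X_\star\sim DPP\big(\alpha f_{2r-1}D^{(2r-1)};\widehat V_{<r}\big)$.*

*In particular, $\mathcal X_\star=\Omega$ almost surely whenever $N_{l-1}=n$.*

*Proof.* Suppose first that $p\le2r-1$. By Lemma 2.4(a) and (2), the limiting weights in (6) are not all zero. The limit is therefore $DPP(\alpha\widehat B_p;\widehat V_{<l})$, which proves cases 3 and 4.

In case 2 we have $\widehat B_p=0$. By (1), only sets of size $N_{l-1}$ survive, with weights $\det\widehat V_{<l}(X)^2$. As in Theorem 3.1, this is the stated law. If $N_{l-1}=n$, then (1) leaves only $X=\Omega$ in all three cases.

Now suppose that $s=p-(2r-1)\ge1$, and let $M=\alpha\varepsilon^{-(2r-1)}L_\varepsilon$. By (6) and Lemma 2.4(c) with $m=n$, we have $\det M>0$ for small $\varepsilon$, and $\det M_X/\det M=O(1)$. For $X\ne\Omega$ it follows that

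$$\frac{\mathbf P(\mathcal X_\varepsilon=X)}{\mathbf P(\mathcal X_\varepsilon=\Omega)}=\varepsilon^{s(n-|X|)}\,\frac{\det M_X}{\det M}=O(\varepsilon).$$

This proves case 1. ∎

**Remark 4.2.** This is Theorem 6.4 of [1], with two provisos made explicit.

First, the rank $N_{l-1}$ replaces the number of monomials $\mathscr P_{l-1,d}$. Nothing changes when $V_{<l}$ has maximal rank, but in general the replacement is necessary. For three collinear points in the plane, the Gaussian kernel and $p=3$, we have $\mathscr P_{1,2}=n=3$, yet the limit has $N_1=2$ points.

Second, the kernel is non-degenerate. Appendix B shows that for every degenerate kernel the conclusion fails for some $\Omega$ and $p$. Even for such kernels, (6) holds as long as $W_{<l}$ is invertible. It then gives the stated limits, of fixed or varying size, whenever their weights are not all zero.

## 5. To conclude

For a non-degenerate stationary kernel and $p\le2r-1$, the factor $\varepsilon^{-p}$ separates the monomials of degree below $p/2$, whose weights diverge, from the others. Completing the square absorbs the interaction between the two groups into a vanishing perturbation of the first. That group becomes the projective part of the limit. What remains is a Schur complement of the Wronskian when $p$ is even, and the term $f_pD^{(p)}$ when $p$ is odd.

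The determinant expansions from which [1] starts also come out of the argument. Evaluating $\det G$ in Proposition 2.2, with $\alpha=1$, gives

$$\det(L_\varepsilon)_X=\varepsilon^{\,p(|X|-\mathscr P_{l-1,d})+2\sum_{|a|<l}|a|}\,\det W_{<l}\,\big(S_X(B_p;V_{<l})+O(\varepsilon)\big).$$

The limit theorems never require this exponent.

## Appendix A. Two positivity results

Both arguments are known, and are included to keep the paper self-contained. The first reads the Wronskian as a moment matrix, as in [6]. The second is Micchelli's [14].

*Proof of Lemma 1.2.* If the Fourier transform of a finite non-negative measure is $C^{2k}$ near $0$, then the measure has moments of order $2k$, and one may differentiate $2k$ times under the integral (see [12, Section 2.3], applied to each coordinate). This applies to $f(\|z\|)$ for $k<r$. For a real vector $c$ we obtain

$$c^\top W_{\le k}c=\int|\pi_c(\omega)|^2\,d\mu(\omega),\qquad \pi_c(\omega)=\sum_{|a|\le k}c_a\frac{(i\omega)^a}{a!}.\tag{7}$$

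Hence $W_{\le k}$ is positive semi-definite.

If $W_{\le k}$ is singular, a non-zero polynomial $\pi_c$ vanishes on the support of $\mu$, which is a union of spheres centred at $0$. Take a line through $0$ on which $\pi_c$ is not identically zero. It contains finitely many zeros and meets every such sphere, so there are finitely many spheres.

Conversely, suppose that $\mu$ is carried by spheres of radii $\rho_1,\dots,\rho_s$. Then $f(\|z\|)$ is $C^\infty$, so $r=\infty$. The polynomial $\prod_j(\|\omega\|^2-\rho_j^2)$ has only terms of even degree, so it equals $\pi_c$ for a real $c\neq0$. By (7), $W_{\le2s}$ is singular. ∎

*Proof of Lemma 1.3.* For $k<r$, each monomial $x^ay^b$ in $\|x-y\|^{2k}$ has $|a|<r$ or $|b|<r$. Hence $u^\top D^{(2k)}u=0$. With $h(s)=e^{-s}-\sum_{k<r}(-s)^k/k!$, it follows that for all $t>0$,

$$\sum_{i,j}u_iu_j\,h(t\|x_i-x_j\|^2)=\sum_{i,j}u_iu_j\,e^{-t\|x_i-x_j\|^2}>0.$$

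The inequality holds because the second sum is the integral of $|\sum_ju_je^{i\omega\cdot x_j}|^2$ against a Gaussian density, and distinct exponentials are linearly independent.

The function $h$ has sign $(-1)^r$ on $(0,\infty)$. It is $O(s^r)$ at zero and $O(s^{r-1})$ at infinity. We may therefore integrate against $t^{-r-1/2}\,dt$, which gives

$$u^\top D^{(2r-1)}u\,\int_0^\infty h(s)\,s^{-r-1/2}\,ds>0 .$$

This proves the first claim. For the second, take a ground set large enough for such a $u$ to exist. Then

$$0\le u^\top L_\varepsilon u=\varepsilon^{2r-1}f_{2r-1}\,u^\top D^{(2r-1)}u+O(\varepsilon^{2r}),$$

and $f_{2r-1}\ne0$, so $f_{2r-1}$ has sign $(-1)^r$. ∎

## Appendix B. Degenerate kernels

By Lemma 1.2, degenerate kernels are finite non-negative combinations of constants and Bessel-type kernels, such as $\cos t$ for $d=1$ and $J_0(t)$ for $d=2$. The unusual flat limits of these kernels are known in interpolation theory [10].

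**Proposition B.1.** *For every degenerate stationary kernel, there are an integer $k$ and a ground set with $n=N_k=\mathscr P_{k,d}$ such that $\mathcal X_\varepsilon\sim DPP(\varepsilon^{-(2k+1)}L_\varepsilon)$ satisfies $\mathbf P(\mathcal X_\varepsilon=\Omega)\to0$.*

The conclusion of Theorem 4.1 would make this probability tend to $1$.

*Proof.* By (7), some $\pi_c$ with real $c\neq0$ vanishes on the support of $\mu$, which is compact. Let $k$ be its degree. Choose $\Omega$ so that $V_{\le k}$ is square and invertible, and define $u=u(\varepsilon)$ by

$$V_{\le k}^\top u=(\varepsilon^{k-|a|}c_a)_{|a|\le k}.$$

Then $u$ has a non-zero limit. Uniformly on the support of $\mu$,

$$\sum_ju_je^{i\varepsilon\omega\cdot x_j}=\varepsilon^k\pi_c(\omega)+O(\varepsilon^{k+1})=O(\varepsilon^{k+1}).$$

Hence $u^\top L_\varepsilon u=O(\varepsilon^{2k+2})$, and the least eigenvalue of $M=\varepsilon^{-(2k+1)}L_\varepsilon$ tends to $0$. That eigenvalue is an upper bound for $\mathbf P(\mathcal X_\varepsilon=\Omega)=\det M/\det(I+M)$. ∎
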